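\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Assumption}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\xs}{\mathbf{x}^\ast}
\newcommand{\xb}{\overline{\mathbf{x}}}
\newcommand{\ls}{\boldsymbol{\lambda}^\ast}
\newcommand{\Lg}{\mathbf{L}_{\mathbf{g}}}
\newcommand{\tran}{^{\mathsf{T}}}

\title{A Short Proof of $O(1/\epsilon)$ Convergence for the Yu--Neely Primal-Dual Parallel Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the virtual queue method of Yu and Neely (2017) for constrained composite convex programs. Its $O(1/\epsilon)$ convergence time was originally derived from a drift bound for the queue vector. That bound leaves a residual term, which must then be removed by different arguments for the objective, for linear constraints and for nonlinear constraints. This paper measures the queue just before the maximum in its update is taken. The primal update is then a proximal gradient step on the drift-plus-penalty expression itself, so no separate drift bound is needed and no residual appears. Both convergence theorems follow from one four-line chain of inequalities, with smaller constants. The same inequality shows that the boundedness assumption in the nonlinear case can be dropped.
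\end{abstract}

\noindent\textbf{Key words.} constrained convex programs, virtual queues, drift-plus-penalty, convergence time

\noindent\textbf{AMS subject classifications.} 90C25, 90C30

\section{Introduction}

Let $\X\subseteq\mathbb{R}^n$ be closed and convex, and consider the program
\begin{equation}\label{eq:program}
\min_{\x\in\X}\ F(\x)=f(\x)+\tilde f(\x)\qquad\text{s.t.}\qquad \G(\x)=\g(\x)+\tilde\g(\x)\le\mathbf{0},
\end{equation}
where $f$, $\tilde f$ and the $m$ components of $\g$ and $\tilde\g$ are convex on $\X$. The functions $f$ and $g_k$ are smooth on $\X$ with moduli $L_f\ge0$ and $L_{g_k}\ge0$, meaning that their gradients are Lipschitz with these constants. The functions $\tilde f$ and $\tilde g_k$ may be non-smooth. Write $\Lg=[L_{g_1},\ldots,L_{g_m}]\tran$. Norms are Euclidean. Inequalities, maxima and the positive part $[\cdot]_+$ act on vectors componentwise. The assumptions are those of Yu and Neely \cite{YN}.

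\begin{Assumption}\label{as:basic}
Program \eqref{eq:program} has an optimal solution $\xs$, and $\G$ is Lipschitz on $\X$ with modulus $\beta>0$.
\end{Assumption}

\begin{Assumption}\label{as:dual}
Some $\ls\ge\mathbf{0}$ attains strong duality, so that $F(\xs)\le F(\x)+(\ls)\tran\G(\x)$ for all $\x\in\X$.
\end{Assumption}

\subsection{The Yu--Neely Algorithm}

Algorithm 3 of \cite{YN}, called \emph{the algorithm} below, starts from any $\x(-1)\in\X$ and from $\Q(0)=\max\{\mathbf{0},-\G(\x(-1))\}$. Iteration $t\ge0$ has three steps.
\begin{itemize}
\item Form the weights $\p(t)=\Q(t)+\G(\x(t-1))$.
\item Let $\x(t)$ minimize over $\x\in\X$ the function
\[
\Big[\nabla f(\x(t-1))+\sum_{k=1}^m p_k(t)\nabla g_k(\x(t-1))\Big]\tran\x+\tilde f(\x)+\p(t)\tran\tilde\g(\x)+\alpha(t)\|\x-\x(t-1)\|^2 .
\]
\item Set $\Q(t+1)=\max\{-\G(\x(t)),\ \Q(t)+\G(\x(t))\}$.
\end{itemize}
The output after $t\ge1$ iterations is $\xb(t)=\frac1t\sum_{\tau=0}^{t-1}\x(\tau)$. The second step is parallel when $\tilde f$, $\tilde\g$ and $\X$ are separable, but the analysis does not use separability.

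The main results of \cite{YN} are its Theorem 1, for linear $\g$ and constant $\alpha(t)$, and its Theorem 2, for general $\g$ and non-decreasing $\alpha(t)$. Each bounds the objective error and the constraint violations of $\xb(t)$ by $O(1/t)$.

\subsection{Earlier Analyses}

The proof in \cite{YN} builds on \cite{YN17} and uses the Lyapunov function $\frac12\|\Q(t)\|^2$. It bounds the drift and the primal step separately and adds the two bounds. After summation, a residual $\frac12\|\G(\x(t-1))\|^2$ remains. For the objective, the residual is compared with $\frac12\|\Q(t)\|^2$. For linear constraints, it is absorbed into a primal distance by completing a square. For nonlinear constraints, it is bounded by assumption, and an induction then bounds $\alpha(t)$.

The weights satisfy $\p(t+1)=[\p(t)+2\G(\x(t))-\G(\x(t-1))]_+$. This is the dual update of Hamedani and Aybat \cite{HA}, whose method extends that of Chambolle and Pock \cite{CP}. Their analysis gives an $O(1/t)$ rate for general saddle point problems by carrying an extrapolation term through the sum. It needs either a smoothness modulus that is uniform over the dual domain or a line search, and it does not cover an increasing $\alpha(t)$ with a fixed dual step. Boob, Deng and Lan \cite{BDL} treat composite constraints with a different extrapolation. Their $O(1/t)$ rate needs a parameter that is large relative to $\|\ls\|$.

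The analysis closest to ours is that of Xu \cite{Xu}, for a different algorithm with smooth constraints. That algorithm takes one proximal gradient step on the augmented Lagrangian and then makes the classical multiplier update. Its one-step inequality uses a smoothness lemma for the penalty and two lemmas on the multipliers, and its proximal parameter is bounded by induction. Links between extrapolated dual updates and augmented Lagrangians are also studied in \cite{RL}.

\subsection{New Proof}

We replace the queue by the second argument of the maximum in its update:
\begin{equation}\label{eq:Z}
\Z(0)=\mathbf{0},\qquad \Z(t+1)=\Q(t)+\G(\x(t)).
\end{equation}
The gradient of $\mathbf{v}\mapsto\frac12\|\Q(t)+\mathbf{v}\|^2$ at $\mathbf{v}=\G(\x(t-1))$ is $\p(t)$. Hence the primal update minimizes a proximal model of
\[
F(\x)+\tfrac12\|\Q(t)+\G(\x)\|^2 .
\]
At $\x=\x(t)$ this expression equals $F(\x(t))+\frac12\|\Z(t+1)\|^2$, which is the penalty plus the next value of the Lyapunov function $\frac12\|\Z(t)\|^2$. The usual proximal gradient estimate therefore bounds the drift and the penalty together (Lemma~\ref{lm:dpp}). The drift lemma, the residual and its three treatments all disappear. The induction is not needed either, because $\alpha(t)$ is a running maximum and so satisfies a quadratic inequality directly.

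The sequence $\Z(t)$ has a known counterpart. It is the dual analogue of the auxiliary sequence in Tseng's method \cite{Tseng} with recycled gradients, which B\"ohm et al.\ \cite{BSCB} identify with the method of Malitsky and Tam \cite{MT}. The use of strong duality to bound a queue comes from \cite{YN17,YN}. The contribution here is the resulting short proof for the algorithm of \cite{YN}, which uses none of the results of that paper.

The printed constraint bounds in \cite{YN} contain misprints. Both theorems show $\|\ls\|$ where their proofs derive $2\|\ls\|$, and Theorem 1 shows $\x(t-1)$ where its proof derives $\x(-1)$. Our bounds are at least as strong as those derived there. Section~\ref{sec:example} shows that the misprinted versions are false.

\section{Preliminaries and Basic Analysis}

Assumptions \ref{as:basic} and \ref{as:dual} are in force throughout. Write $D(t)=\|\x(t)-\xs\|^2$.

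\subsection{Preliminaries}

We use three standard facts. First, if $h$ is convex and smooth on $\X$ with modulus $L$, then convexity and the descent lemma \cite[Proposition A.24]{Bert} give
\begin{equation}\label{eq:descent}
0\le h(\x)-h(\y)-\nabla h(\y)\tran(\x-\y)\le\tfrac L2\|\x-\y\|^2,\qquad\forall\,\x,\y\in\X.
\end{equation}
Second, if $\phi$ is convex, $\alpha>0$, and $\x$ minimizes $\psi=\phi+\alpha\|\cdot-\y\|^2$ over $\X$, then
\begin{equation}\label{eq:three}
\psi(\x)\le\psi(\mathbf{u})-\alpha\|\mathbf{u}-\x\|^2,\qquad\forall\,\mathbf{u}\in\X.
\end{equation}
Indeed, $\psi(\x)\le\psi((1-s)\x+s\mathbf{u})\le(1-s)\psi(\x)+s\psi(\mathbf{u})-\alpha s(1-s)\|\mathbf{u}-\x\|^2$ for $s\in(0,1)$. Subtract $(1-s)\psi(\x)$, divide by $s$ and let $s\to0$. Third, for $a,b,z\ge0$,
\begin{equation}\label{eq:quad}
z^2\le a+bz\quad\Longrightarrow\quad z\le\sqrt a+b,
\end{equation}
because $z>\sqrt a+b$ would give $z(z-b)>a$.

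\subsection{The Drift-Plus-Penalty Bound}

By \eqref{eq:Z}, the initialization and the update of the queue both read $\Q(t)=\max\{-\G(\x(t-1)),\Z(t)\}$. Thus, for all $t\ge0$,
\begin{equation}\label{eq:queue}
\p(t)=[\Z(t)+\G(\x(t-1))]_+\qquad\text{and}\qquad \G(\x(t))\le\Z(t+1)-\Z(t).
\end{equation}
Both parameter rules of \cite{YN} satisfy
\begin{equation}\label{eq:step}
\alpha(t)\ge\tfrac12\big[\beta^2+L_f+\p(t)\tran\Lg\big],\qquad\forall\,t\ge0.
\end{equation}

\begin{Lem}\label{lm:dpp}
If \eqref{eq:step} holds, then for all $t\ge0$,
\[
F(\x(t))+\tfrac12\|\Z(t+1)\|^2\le F(\xs)+\tfrac12\|\Z(t)\|^2+\alpha(t)\big[D(t-1)-D(t)\big].
\]
\end{Lem}

\begin{proof}
Fix $t\ge0$ and abbreviate $\y=\x(t-1)$, $\p=\p(t)$ and $\alpha=\alpha(t)$. Let $\phi$ be the function $F+\p\tran\G$ with its smooth part $f+\p\tran\g$ replaced by the tangent of that part at $\y$. The algorithm chooses $\x(t)$ to minimize $\phi+\alpha\|\cdot-\y\|^2$ over $\X$. Since $\p\ge\mathbf{0}$ by \eqref{eq:queue}, $\phi$ is convex, and \eqref{eq:descent} gives
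\begin{equation}\label{eq:model}
\phi(\x)\le F(\x)+\p\tran\G(\x)\le\phi(\x)+\tfrac12\big[L_f+\p\tran\Lg\big]\|\x-\y\|^2,\qquad\forall\,\x\in\X.
\end{equation}
Put $\kappa=\frac12\|\p\|^2-\p\tran\G(\y)$. By \eqref{eq:queue} we have $\|\p\|^2=\p\tran[\Z(t)+\G(\y)]$, so
\begin{equation}\label{eq:kappa}
\kappa=\p\tran\Z(t)-\tfrac12\|\p\|^2\le\tfrac12\|\Z(t)\|^2.
\end{equation}
Therefore
\begin{align*}
F(\x(t))+\tfrac12\|\Z(t+1)\|^2
&\overset{(a)}{=}F(\x(t))+\p\tran\G(\x(t))+\tfrac12\|\G(\x(t))-\G(\y)\|^2+\kappa\\
&\overset{(b)}{\le}\phi(\x(t))+\alpha\|\x(t)-\y\|^2+\kappa\\
&\overset{(c)}{\le}\phi(\xs)+\alpha\big[D(t-1)-D(t)\big]+\kappa\\
&\overset{(d)}{\le}F(\xs)+\alpha\big[D(t-1)-D(t)\big]+\tfrac12\|\Z(t)\|^2,
\end{align*}
where (a) expands the square of $\Z(t+1)=\p+[\G(\x(t))-\G(\y)]$; (b) follows from the upper bound in \eqref{eq:model}, the Lipschitz property of $\G$ and \eqref{eq:step}; (c) is \eqref{eq:three} with $\mathbf{u}=\xs$; and (d) follows from the lower bound in \eqref{eq:model}, from $\p\tran\G(\xs)\le0$ and from \eqref{eq:kappa}.
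\end{proof}

\subsection{Consequences of Strong Duality}

\begin{Lem}\label{lm:sum}
Suppose \eqref{eq:step} holds. Let $t\ge1$, and let $B\ge0$ satisfy $\sum_{\tau=0}^{t-1}\alpha(\tau)[D(\tau-1)-D(\tau)]\le B$. Then
\[
F(\xb(t))\le F(\xs)+\frac Bt\qquad\text{and}\qquad t\,\big\|[\G(\xb(t))]_+\big\|\le\|\Z(t)\|\le2\|\ls\|+\sqrt{2B}.
\]
\end{Lem}

\begin{proof}
Sum Lemma~\ref{lm:dpp} and the inequality in \eqref{eq:queue} over the first $t$ iterations. Since $\Z(0)=\mathbf{0}$, Jensen's inequality gives
\[
t\big[F(\xb(t))-F(\xs)\big]+\tfrac12\|\Z(t)\|^2\le B\qquad\text{and}\qquad t\,\G(\xb(t))\le\Z(t).
\]
These imply everything except the upper bound on $\|\Z(t)\|$. By Assumption~\ref{as:dual},
\[
t\big[F(\xs)-F(\xb(t))\big]\le t\,(\ls)\tran\G(\xb(t))\le(\ls)\tran\Z(t)\le\|\ls\|\|\Z(t)\|.
\]
Hence $\|\Z(t)\|^2\le2B+2\|\ls\|\|\Z(t)\|$, and \eqref{eq:quad} finishes the proof.
\end{proof}

\section{Convergence Time Analysis}

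It remains to supply $B$ for each parameter rule. We bound $\|[\G(\xb(t))]_+\|$, which dominates every $G_k(\xb(t))$.

\subsection{Programs with Linear $\g(\x)$}

\begin{Thm}\label{thm:linear}
Under Assumptions \ref{as:basic} and \ref{as:dual}, let each $g_k$ be affine and let $\alpha(t)=\alpha\ge\frac12[\beta^2+L_f]$ for all $t$. Then for all $t\ge1$,
\begin{enumerate}
\item $F(\xb(t))\le F(\xs)+\frac{\alpha}{t}\|\xs-\x(-1)\|^2$;
\item $\|[\G(\xb(t))]_+\|\le\frac1t\big[2\|\ls\|+\sqrt{2\alpha}\,\|\xs-\x(-1)\|\big]$.
\end{enumerate}
\end{Thm}

\begin{proof}
We may take $\Lg=\mathbf{0}$, so \eqref{eq:step} holds. The sum in Lemma~\ref{lm:sum} telescopes, so that lemma applies with $B=\alpha D(-1)$.
\end{proof}

In \cite{YN}, the condition on $\alpha$ is strict and the constraint bound has an additional nonnegative term proportional to $\|\G(\xs)\|$.

\subsection{Programs with General $\g(\x)$}

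Here \cite{YN} uses a recursive parameter rule that unrolls to
\begin{equation}\label{eq:rule}
\alpha(t)=\max_{0\le\tau\le t}\tfrac12\big[\beta^2+L_f+\p(\tau)\tran\Lg\big].
\end{equation}
It also makes one more assumption.

\begin{Assumption}\label{as:bounded}
The diameter of $\X$ is at most $R$, and $\|\G(\x)\|\le C$ on $\X$.
\end{Assumption}

\begin{Thm}\label{thm:nonlinear}
Under Assumptions \ref{as:basic}--\ref{as:bounded}, let $\alpha(t)$ follow \eqref{eq:rule}, and define as in \cite{YN}
\[
\alpha^{\max}=\Big[\sqrt{\tfrac12\beta^2+\tfrac12L_f+\|\ls\|\|\Lg\|+C\|\Lg\|}+\tfrac{\sqrt2}{2}R\|\Lg\|\Big]^2.
\]
Then $\alpha(t)\le\alpha^{\max}$ for all $t\ge0$, and for all $t\ge1$,
\begin{enumerate}
\item $F(\xb(t))\le F(\xs)+\frac{\alpha^{\max}}{t}R^2$;
\item $\|[\G(\xb(t))]_+\|\le\frac1t\big[2\|\ls\|+R\sqrt{2\alpha^{\max}}\big]$.
\end{enumerate}
\end{Thm}

\begin{proof}
The sequence $\alpha(t)$ satisfies \eqref{eq:step} and is non-decreasing. For $t\ge1$, summation by parts and $0\le D(\tau)\le R^2$ give
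\[
\sum_{\tau=0}^{t-1}\alpha(\tau)\big[D(\tau-1)-D(\tau)\big]\le\alpha(0)D(-1)+\sum_{\tau=1}^{t-1}\big[\alpha(\tau)-\alpha(\tau-1)\big]D(\tau-1)\le\alpha(t-1)R^2.
\]
So Lemma~\ref{lm:sum} applies with $B=\alpha(t-1)R^2$, and only the bound on $\alpha(t)$ remains.

Fix $t\ge0$. For $0\le\tau\le t$, we obtain from \eqref{eq:queue} and Lemma~\ref{lm:sum} (or from $\Z(0)=\mathbf{0}$ if $\tau=0$) that
\[
\|\p(\tau)\|\le\|\Z(\tau)\|+C\le2\|\ls\|+R\sqrt{2\alpha(t)}+C.
\]
Substituting into \eqref{eq:rule} and using the Cauchy--Schwarz inequality yields
\[
\alpha(t)\le\Big[\tfrac12\beta^2+\tfrac12L_f+\|\ls\|\|\Lg\|+\tfrac12C\|\Lg\|\Big]+\tfrac{\sqrt2}{2}R\|\Lg\|\sqrt{\alpha(t)}.
\]
Now \eqref{eq:quad} with $z=\sqrt{\alpha(t)}$ gives $\alpha(t)\le\alpha^{\max}$.
\end{proof}

The constraint bound in \cite{YN} has an additional term $C/t$. This completes the proof of both main theorems of \cite{YN}. The rest of the paper is not needed for them.

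\subsection{Programs with Unbounded $\X$}

The next theorem removes Assumption~\ref{as:bounded} without changing the algorithm. It uses variable metric Fej\'er monotonicity \cite{CV} in the way that \cite[Lemma 3.3]{Xu} does.

\begin{Thm}\label{thm:unbounded}
Under Assumptions \ref{as:basic} and \ref{as:dual} alone, the conclusions of Theorem~\ref{thm:nonlinear} hold for rule \eqref{eq:rule} with
\[
R=\sqrt{\|\xs-\x(-1)\|^2+\frac{\|\ls\|^2}{2\alpha(0)}},\qquad C=\|\G(\xs)\|+\beta R.
\]
\end{Thm}

\begin{proof}
Assumption~\ref{as:dual} and \eqref{eq:queue} give $F(\xs)-F(\x(t))\le(\ls)\tran[\Z(t+1)-\Z(t)]$. Substituting this into Lemma~\ref{lm:dpp} and dividing by $\alpha(t)$ yields
\[
D(t)+\frac{\|\Z(t+1)-\ls\|^2}{2\alpha(t)}\le D(t-1)+\frac{\|\Z(t)-\ls\|^2}{2\alpha(t)}.
\]
Since $\alpha(t+1)\ge\alpha(t)$, the right side is non-increasing in $t$. At $t=0$ it equals $R^2$. Thus $D(t)\le R^2$, and hence $\|\G(\x(t))\|\le C$, for all $t\ge-1$. The proof of Theorem~\ref{thm:nonlinear} used Assumption~\ref{as:bounded} only through these two bounds.
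\end{proof}

\section{Example: The Constants in the Constraint Bounds}\label{sec:example}

This section shows that the misprints in \cite{YN} must be corrected. For an integer $M\ge0$, take
\[
\X=[0,1]^2,\qquad f(\x)=-M(20x_1+8x_2),\qquad \g(\x)=[4x_1+x_2,\ x_2]\tran,\qquad \tilde f\equiv0,\qquad\tilde\g\equiv\mathbf{0}.
\]
The only feasible point is $\xs=\mathbf{0}$. The vector $\ls=M[5,3]\tran$ satisfies Assumption~\ref{as:dual} because $F+(\ls)\tran\G\equiv0$. We may take $\beta=5$, $L_f=0$, $\Lg=\mathbf{0}$, $R=\sqrt2$ and $C=6$. Use either the constant $\alpha=13$ or rule \eqref{eq:rule}, which gives the constant $\alpha=\alpha^{\max}=25/2$. Start from $\x(-1)=[1,1]\tran$. With $[\cdot]_0^1$ denoting projection onto $[0,1]$, the updates are
\[
x_1(t)=\Big[x_1(t-1)+\frac{20M-4p_1(t)}{2\alpha}\Big]_0^1,\qquad
x_2(t)=\Big[x_2(t-1)+\frac{8M-p_1(t)-p_2(t)}{2\alpha}\Big]_0^1.
\]

Since $\G$ is linear and nonnegative on $\X$, we have $\Q(t)=\Z(t)=\sum_{\tau<t}\G(\x(\tau))=t\,\G(\xb(t))$ for $t\ge1$. This sequence is non-decreasing, and it is bounded by Theorem~\ref{thm:linear}. It therefore has a limit $\Q^\infty$, so $\x(t)\to\mathbf{0}$ and $\p(t)\to\Q^\infty$. Passing to the limit in the update of $x_2$ gives
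\[
Q_1^\infty+Q_2^\infty\ge8M.
\]
For $0\le t<M$ we have $p_1(t)\le5(t+1)\le5M$, so $x_1(t)$ stays equal to $1$. Hence
\[
Q_1^\infty-Q_2^\infty=4\sum_{t\ge0}x_1(t)\ge4M.
\]
Adding the two inequalities gives $\lim_{t\to\infty}t\,G_1(\xb(t))=Q_1^\infty\ge6M$.

The printed statements of both theorems in \cite{YN} would bound this limit by $\|\ls\|=\sqrt{34}\,M$ plus a constant independent of $M$. Since $\sqrt{34}<6$, both fail for large $M$.

Now take $M=0$ and $\alpha=13$. Then $\ls=\G(\xs)=\mathbf{0}$, so a bound with $\|\xs-\x(t-1)\|$ in place of $\|\xs-\x(-1)\|$ would force $Q_1^\infty=0$. However, $Q_1^\infty\ge x_2(0)=1-6/26>0$.

\section{Conclusion}

This paper analyzes the Yu--Neely algorithm through the vector $\Q(t)+\G(\x(t))$. With this choice, one proximal gradient estimate bounds the whole drift-plus-penalty expression, and summing it proves the $O(1/\epsilon)$ convergence time for both parameter rules. The resulting bounds are at least as strong as those derived in \cite{YN}, and the rate for nonlinear constraints holds on unbounded domains as well.

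\end{document}
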